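\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Copt}{\mathcal{C}_{\mathrm{opt}}}
\newcommand{\LIB}{\mathcal{L}_{IB}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Screening Is Enough:\\ A Two-Step Proof of Reward-Induced Manifold Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model rewarded only for its final answers can succeed in training by relying on a shortcut. The Shortcut Screening Theorem of Chen et al.\ (2026) describes this situation. If a shortcut $S$ screens a causal feature $C$ from the reward $R$, and is easier to learn than $C$, then some reward-sufficient representation depends essentially on $S$ alone and reveals little or nothing more about $C$. We prove the theorem with one conditional expectation and one chain-rule inequality. The representation is explicit, $Z^*=\E[R\mid S]$, and the hypothesis on ease of learning is not needed. A further identity shows that $Z^*$ minimizes the Information Bottleneck objective among reward-sufficient representations, and that near-minimizers are nearly collapsed, with the best possible constant. The tools are classical; our contribution is to show how few of them the theorem requires.
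\end{abstract}

\section{Introduction}

Outcome rewards check an answer without checking how it was found. When a surface cue predicts success throughout the training data, such rewards need not distinguish a model that reasons from one that reads the cue. This is an instance of shortcut learning \citep{geirhos}.

\citet{chen} call the resulting loss of causal information \emph{Reward-Induced Manifold Collapse}. Their main result, Theorem~1 of that paper, assumes that $R\perp C\mid S$ and that $S$ has much lower optimization complexity than $C$. It concludes that outcome-based training admits a reward-sufficient representation $Z^*\approx h(S)$, and that such representations have $I(Z^*;C\mid S)=0$ in the exact case and $I(Z^*;C\mid S)\le\varepsilon$ in the approximate case.

Their argument has three steps. It asserts that a suitable $h$ exists, appeals to a preference of the optimizer for easy features, and then states the information bounds. The preference is a modelling principle rather than a derived fact, and the approximate bound is given without a definition of $\approx$.

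We observe that the optimizer can be left out altogether. The conditional success probability $\E[R\mid S]$ is already the required representation. Every other reward-sufficient representation determines it, and so cannot be more compressed. This gives the following results.

\begin{itemize}
\item \textbf{A Two-Step Proof.} We obtain existence, the exact case and the approximate case without the complexity hypothesis, for randomized encoders and without finiteness restrictions (Theorem~\ref{thm:main}).
\item \textbf{An Identity in Place of Optimization Bias.} The excess bottleneck cost of a reward-sufficient representation is exactly proportional to the information it keeps beyond $Z^*$ (Theorem~\ref{thm:cost}).
\item \textbf{A Check on the Formalization.} We treat other meanings of $\approx$ and show that the bounds are sharp (Section~\ref{sec:validation}). The main proof does not use this material.
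\end{itemize}

\section{Related Work}

The statement we prove belongs to \citet{chen}, and we know of no later proof of it. The ideas in our proof come from the theory of sufficiency and from the Information Bottleneck (IB).

\subsection{Sufficiency and Spurious Features}
The conditional probability of a binary variable is a minimal sufficient statistic for it. A well-known form of this fact is that the propensity score is the coarsest balancing score \citep{rr}. Our $Z^*$ is that score, with the reward in the role of the treatment. \citet{shamir} characterize minimal sufficient statistics as the sufficient statistics carrying least information about the input. \citet{zhou} use minimal sufficiency to explain how a model can miss robust features under covariate shift. We prove directly the little that we need from this theory.

\subsection{Compression and Invariance}
The IB objective is due to \citet{tishby}. \citet{achille} bound the information that a sufficient representation holds about a nuisance by its excess information about the input. Our inequality follows the same idea. Their nuisance is independent of the target, however, whereas $C$ may determine $R$.

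The closest work is \citet{armstrong}, which develops an observation of \citet{ht}. His Theorem~6 shows that IB minimizers factor through any sufficient statistic, and his Remark~14 treats near-minimizers. The proof averages each encoder over the fibres of the statistic, checks that the relevant joint law is preserved, and pulls the averaged encoder back to the input. That construction also covers encoders that are not sufficient. We split the compression cost by the chain rule, as he does. Because the screening theorem concerns sufficient representations, we can compare all of them with the single variable $Z^*$, and need neither averaging nor pullback.

\section{Preliminaries and Problem Formulation}

We use the model of \citet{chen} and give precise meanings to the terms left informal there. Variables take values in standard Borel spaces, functions are measurable, and equalities between random variables hold almost surely under the training distribution. Logarithms are natural, and $H_b$ is the binary entropy function.

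\subsection{The Data Generating Process}
The input is $X=g(C,S,\xi)$, where $C$ is the causal feature, $S$ is the shortcut and $\xi$ is noise. As in the source, the shortcut is a feature of the input, $S=S(X)$, and the reward is a random variable $R\in\{0,1\}$. The noise is irrelevant, which we take to mean $R\perp\xi\mid(C,S)$.

\begin{assumption}[Screening]\label{as:screen}
$R\perp C\mid S$. Since $R$ is binary, this says that $\E[R\mid C,S]=\E[R\mid S]$.
\end{assumption}

\subsection{Model and Representations}
A \emph{representation} $Z$ is the output of a possibly randomized encoder that sees only $X$. Thus $Z\perp(C,S,R)\mid X$.

\begin{definition}[Reward Sufficiency]\label{def:suff}
A representation $Z$ is \emph{reward-sufficient} if $\E[R\mid Z]=\E[R\mid C,S]$. That is, it predicts the reward exactly as both features together do.
\end{definition}

\begin{definition}[Shortcut Domination]\label{def:dom}
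The \emph{exact case} is $Z=h(S)$. The \emph{approximate case}, written $Z\approx_\varepsilon h(S)$, is $I(Z;X\mid h(S))\le\varepsilon$. That is, $Z$ keeps at most $\varepsilon$ nats about the input beyond $h(S)$.
\end{definition}

\subsection{The Information Bottleneck Objective}
The source describes outcome-based training by the surrogate objective
\[
\LIB(Z)=-I(Z;R)+\beta I(Z;X),\qquad\beta>0.
\]
Its outcome term depends only on the predicted success probability:
\begin{equation}\label{eq:outcome}
I(Z;R)=H(R)-\E\,H_b\bigl(\E[R\mid Z]\bigr).
\end{equation}

\begin{remark}[Sufficiency Means Optimal Outcome]
Irrelevance of the noise and Assumption~\ref{as:screen} give $\E[R\mid C,S,\xi]=\E[R\mid S]$. Conditioning on $X$, which determines $S$, yields
\begin{equation}\label{eq:input}
\E[R\mid X]=\E[R\mid S]=\E[R\mid C,S].
\end{equation}
So Definition~\ref{def:suff} is ordinary sufficiency relative to the whole input. By \eqref{eq:outcome}, a reward-sufficient $Z$ attains $I(Z;R)=I(X;R)$, the maximum over all representations.
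\end{remark}

Besides nonnegativity, we use two textbook properties of mutual information, both valid with values in $[0,\infty]$ \citep{pw}. The \emph{chain rule} is $I(A;B,D\mid W)=I(A;B\mid W)+I(A;D\mid B,W)$. \emph{Data processing} says that $I(A;D\mid W)\le I(A;B\mid W)$ whenever $A\perp D\mid(B,W)$.

\section{Theoretical Derivations and Proofs}

We first prove the screening theorem, and then show that compression selects the representation it provides.

\subsection{Theorem 1: The Shortcut Screening Theorem}
This is Theorem~1 of \citet{chen} with the complexity hypothesis removed.

\begin{theorem}[Reward-Induced Manifold Collapse]\label{thm:main}
If $R\perp C\mid S$, then $Z^*=\E[R\mid S]$ is a reward-sufficient representation that is a function of $S$. Moreover, for every representation $Z$ and every function $h$,
\[
\begin{aligned}
I(Z;C\mid S)&=0 &&\text{if } Z=h(S),\\
I(Z;C\mid S)&\le\varepsilon &&\text{if } Z\approx_\varepsilon h(S).
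\end{aligned}
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Sufficiency.} The variable $Z^*$ is a function of $S$, hence of $X$. The tower property and screening give
\[
\E[R\mid Z^*]=\E\bigl[\E[R\mid S]\bigm| Z^*\bigr]=Z^*=\E[R\mid C,S].
\]

\noindent\textbf{Step 2: Collapse.} Since $Z\perp(C,S)\mid X$ and $X$ determines $h(S)$, data processing and the chain rule give
\[
I(Z;X\mid h(S))\ \ge\ I(Z;S,C\mid h(S))\ =\ I(Z;S\mid h(S))+I(Z;C\mid S)\ \ge\ I(Z;C\mid S).
\]
The left side is $0$ in the exact case and at most $\varepsilon$ in the approximate case.
\end{proof}

\subsection{Theorem 2: The Cost of Leaving the Shortcut}
The source's theorem says that training \emph{admits} a collapsed representation. Its accompanying argument also suggests that such representations are \emph{favored}. For the objective $\LIB$, this follows from one more use of the chain rule.

\begin{theorem}[Optimality of the Collapsed Representation]\label{thm:cost}
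If $R\perp C\mid S$, then every reward-sufficient $Z$ satisfies
\begin{equation}\label{eq:cost}
\LIB(Z)=\LIB(Z^*)+\beta I(Z;X\mid Z^*).
\end{equation}
Hence $Z^*$ minimizes $\LIB$ among reward-sufficient representations for every $\beta>0$. If this minimum is finite, as it is when $S$ takes finitely many values, then every reward-sufficient $Z$ within $\beta\varepsilon$ of it satisfies $Z\approx_\varepsilon Z^*$ and $I(Z;C\mid S)\le\varepsilon$.
\end{theorem}

\begin{proof}
Sufficiency and screening give $\E[R\mid Z]=Z^*=\E[R\mid Z^*]$. Thus $I(Z;R)=I(Z^*;R)$ by \eqref{eq:outcome}. Also $Z^*$ is a function of $Z$, so
\[
I(Z;X)=I(Z^*,Z;X)=I(Z^*;X)+I(Z;X\mid Z^*).
\]
This proves \eqref{eq:cost}. The last assertion follows from Theorem~\ref{thm:main} with $h(S)=Z^*$.
\end{proof}

\begin{remark}[The Complexity Hypothesis]
Because $Z^*$ is a function of every reward-sufficient representation, it minimizes among them any cost that cannot increase under post-processing. If the source's optimization complexity $\Copt$ has that property, its hypothesis gives
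\[
\Copt(Z^*)\le\Copt(S)\ll\Copt(C)\le\Copt(Z)
\]
for every feature $Z$ that determines $C$. This recovers the comparison in the source's second step. Neither theorem above depends on it.
\end{remark}

\section{Validation of the Formalization}\label{sec:validation}

Since the source does not define $\approx$, we check that the approximate conclusion is not an artifact of Definition~\ref{def:dom}. Appendix~\ref{app:policy} makes a similar check for the meaning of the reward.

\subsection{Other Notions of Approximation}

\begin{proposition}[Rare Errors and Small Errors]\label{prop:approx}
Let $Z$ be a representation.
\begin{enumerate}
\item[(a)] If $\Pr[Z\ne h(S)]=\delta$, and either $C$ or $Z$ takes at most $m$ values, then $I(Z;C\mid S)\le H_b(\delta)+\delta\log m$.
\item[(b)] Let $f$ and $h$ take values in $\mathbb{R}^d$, and let $Z=f(X)+\sigma N$, where $\sigma>0$ and $N$ is an independent standard Gaussian vector. Then $Z\approx_\varepsilon h(S)$ with $\varepsilon=\E\|f(X)-h(S)\|^2/(2\sigma^2)$.
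\end{enumerate}
\end{proposition}

\begin{proof}
(a) We follow the usual proof of Fano's inequality. Let $B$ be the indicator of $Z\ne h(S)$. Then
\[
I(Z;C\mid S)\le I(B,Z;C\mid S)\le H(B)+I(Z;C\mid S,B).
\]
Here $H(B)=H_b(\delta)$. On $B=0$, the variable $Z$ is a function of $S$ and contributes nothing to the last term. The event $B=1$ contributes at most $\delta\log m$.

(b) We use the standard variational bound. With $Q=\mathcal N(h(S),\sigma^2I_d)$,
\[
\E\,\KL(P_{Z\mid X}\|Q)=I(Z;X\mid h(S))+\E\,\KL(P_{Z\mid h(S)}\|Q)\ge I(Z;X\mid h(S)).
\]
Since $P_{Z\mid X}=\mathcal N(f(X),\sigma^2I_d)$, the left side equals the stated $\varepsilon$.
\end{proof}

\subsection{Discussion: Sharpness}
Let $C$ and $S$ be independent fair bits, both determined by $X$, and let $R=S$. Screening holds and $Z^*=S$. For $0<t<1$, the representation $Z=S+tC$ determines both bits. It is therefore reward-sufficient, and
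\[
I(Z;C\mid S)=I(Z;X\mid Z^*)=\log2,\qquad |Z-Z^*|\le t.
\]
So the constants in both theorems cannot be improved. Letting $t\to0$ also shows that the approximate conclusion would be false if $\approx$ meant only Euclidean closeness of noiseless representations. The calculation does not depend on how hard $C$ is to extract from $X$, so the complexity hypothesis would not repair that reading.

\section{Conclusion}

The Shortcut Screening Theorem is a statement about conditional independence. The success probability given the shortcut is reward-sufficient, and one inequality gives both the exact and the approximate collapse. The same variable can be recovered from every other reward-sufficient representation, which explains why compression favors it.

\section*{Limitations}

\noindent\textbf{Training Dynamics.} We prove existence, collapse and optimality. We do not prove that stochastic gradient descent converges to $Z^*$. The source argues informally for such a bias, but its theorem does not assert convergence.

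\medskip
\noindent\textbf{Model Class.} For a restricted family of encoders, the existence claim requires that the family can express a reward-sufficient function of $S$, such as $Z^*$ or $S$ itself. The minimum in Theorem~\ref{thm:cost} is attained in any family that can express $Z^*$.

\medskip
\noindent\textbf{Scope.} Theorem~\ref{thm:cost} compares reward-sufficient representations. Unconstrained IB minimizers may give up sufficiency, and are treated by \citet{armstrong}. We do not address the source's separate results on semantic coverage and process supervision.

\appendix

\section{Rewards That Depend on the Policy}\label{app:policy}

Like the source's theorem and its IB objective, the main text treats $R$ as one random variable on the training distribution. One may instead let the model choose an answer $y$ from a finite set and receive $R_y=\mathbf 1\{y=Y\}$, where $Y$ is the correct answer.

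Suppose that screening and irrelevance of the noise hold for each $R_y$, and put $p_y=\E[R_y\mid S]$. By \eqref{eq:input}, $p_y=\E[R_y\mid X]$. Any policy $\pi(y\mid X)$ therefore has expected reward
\[
\E\sum_y\pi(y\mid X)\,p_y\ \le\ \E\max_y p_y.
\]
Choosing the first maximizer of $p_y$, in a fixed order of the answers, attains this bound. So the representation $Z=(p_y)_y$ supports a globally reward-optimal policy. It is a function of $S$, and hence $I(Z;C\mid S)=0$.

For this reading it is not enough to assume screening for the reward of one policy. Let $C$ and $S$ be independent fair bits, with $X=(C,S)$ and $Y=C$. The policy that answers $C$ has constant reward $1$, which satisfies screening trivially, yet every policy that uses only $S$ has expected reward $1/2$.

\end{document}
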